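# MINIMAX ESTIMATION OF A PARTIAL DERIVATIVE OR A WAVE OPERATOR OF A POSSIBLY UNBOUNDED MULTIVARIATE DENSITY BY WAVELETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear wavelet estimator of a partial derivative $D^\beta f$ of a density on $R^d$ has the classical rate when $f$ is bounded and $D^\beta f$ lies in a Besov space $B_{spq}$ with $s>d/p$; see Prakasa Rao (2000) and Hosseinioun, Doosti and Niroumand (2011). We determine when boundedness can be dropped. The classical rate survives for $s>d\max_i\beta_i-|\beta|$, and below this threshold every estimator loses a power of $n$. We find the exact pointwise and uniform minimax rates, including the logarithms. We also treat $\Box f$, where $\Box$ is the second order operator of signature $(d-\rho,\rho)$, $d\ge3$, $1\le\rho\le d/2$, and $\Box f\in B_{s\infty\infty}$. Here the threshold is $s=d-2$, and below it the dimension in the rate increases by $\min\{\rho,(d-2-s)/2\}$. For $\Box f$ the pointwise rate is exact, and the uniform rate is found up to a logarithmic factor. The upper bounds hold for $\phi$-mixing sequences with $\sum\phi^{1/2}(t)<\infty$. The lower bounds hold already for independent observations.

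**Keywords and phrases:** partial derivatives, unbounded density, minimax lower bound, wavelet, wave operator, mixing process.

## 1. Introduction

Optimal rates for the derivatives of a density that is smooth in all directions go back to Stone (1980, 1983). Uniform rates under mixing were obtained by Yu (1993) for kernel estimators and by Masry (1997) for wavelet density estimators. Prakasa Rao (2000) estimated a partial derivative $D^\beta f$ by wavelets, and Hosseinioun, Doosti and Niroumand (2011, Theorem 5.1) carried his result over to $\phi$-mixing sequences. At the best resolution level, their almost sure bound for the uniform error has order
$$(\log n/n)^{\sigma/(2\sigma+2|\beta|+d)},\qquad \sigma=s-d/p. \tag{1.1}$$

Their Besov condition is placed on the single derivative $D^\beta f$, and boundedness of $f$ is a separate hypothesis. If all derivatives of order $|\beta|$ were in $B_{spq}$, boundedness would be automatic. With only one derivative it need not be. We show exactly when the hypothesis can be removed from their theorem and what replaces (1.1) when it cannot. The least favourable densities are sums of long thin bumps.

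The same estimator applies to linear combinations of derivatives, such as the curvature contrast $\partial_1^2f+\partial_2^2f-\partial_3^2f$. For such operators the answer has a different form. The least favourable densities are nonnegative waves that focus at a point. The inequality $f\ge0$ limits the strength of the focus, so the rate depends on the signature of the operator.

The closest work on unbounded densities that we know is the following. Kim, Shin, Rinaldo and Wasserman (2019) bound the random error of kernel estimators and their derivatives in terms of the probabilities of small balls. They take the decay of these probabilities as given, and their lower bound concerns the kernel estimator. We compute the slowest decay that the smoothness assumption permits, and our lower bounds concern all estimators. Lepski and Willer (2017) give lower bounds for unbounded densities when $f$ itself has Nikol'skii smoothness in every coordinate.

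Several tools are borrowed. Lemma 3.3 uses an integral representation of the kind developed by Besov, Il'in and Nikol'skii (1978); see also Adams (1988) for embeddings that use few derivatives. Lemma 3.4 uses a dyadic decomposition near the characteristic cone, as in Kenig, Ruiz and Sogge (1987), and a Gaussian form of the mean value theorem of Ásgeirsson (1937). Lemma 3.6 starts from a superposition of plane waves (John, 1955).

For a sequence $X_1,X_2,\dots$ we use the uniform mixing coefficient
$$\phi(t)=\sup|P(B\mid A)-P(B)|,$$
where the supremum is over $i\ge1$, $A\in\sigma(X_1,\dots,X_i)$ with $P(A)>0$, and $B\in\sigma(X_{i+t},X_{i+t+1},\dots)$.

## 2. Discussion of the Assumptions

We estimate $\mathcal Lf$, where $\mathcal L$ is a differential operator of order $m$. The first condition concerns the sample, and the other two are alternative choices of $\mathcal L$.

$C_1$: The $X_i$ have common density $f$ on $R^d$, and $\sum_{t\ge1}\phi^{1/2}(t)\le\Phi<\infty$.

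$C_2$: $\mathcal L=D^\beta$, $m=|\beta|\ge1$, $1\le p,q\le\infty$ and $s>d/p$.

$C_3$: $\mathcal L=\Box=\Delta_y-\Delta_z$, where $x=(y,z)\in R^{d-\rho}\times R^\rho$, $d\ge3$ and $1\le\rho\le d/2$. Here $m=2$, $p=q=\infty$ and $s>0$.

The summability in $C_1$ is that used by Hosseinioun, Doosti and Niroumand (2011). The case $\rho=1$ of $C_3$ is the wave operator. For $d\ge3$, every operator $\sum a_{ij}\partial_i\partial_j$ with a real, symmetric, nonsingular and indefinite matrix becomes $\pm\Box$ after a linear change of variables.

Fix $L>0$ and put
$$\mathcal F=\Big\{f\ge0:\ \int_{R^d}f=1,\ \|\mathcal Lf\|_{spq}\le L\Big\},$$
with derivatives taken in the sense of distributions. No bound on $f$ is assumed.

The results involve two numbers $\gamma$ and $\nu$. Under $C_2$, let $b=\max_i\beta_i$, and let $e+1$ be the number of coordinates with $\beta_i=b$. Put
$$s_*=db-m,\qquad \mu=b-1/p,$$
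and let $p',q'$ be the conjugate exponents of $p,q$.

| Condition | Range of $s$ | $\gamma$ | $\nu$ |
|---|---|---|---|
| $C_2$ | $s>s_*$ | $0$ | $0$ |
| $C_2$ | $s=s_*$ | $0$ | $(e/p'+1/q')/(1+\mu)$ |
| $C_2$ | $s<s_*$ | $(s_*-s)/(1+\mu)$ | $(e/p')/(1+\mu)$ |
| $C_3$ | $s>d-2$ | $0$ | $0$ |
| $C_3$ | $s=d-2$ | $0$ | $1/2$ |
| $C_3$ | $d-2-2\rho<s<d-2$ | $(d-2-s)/2$ | $0$ |
| $C_3$ | $s=d-2-2\rho$ | $\rho$ | $-1/2$ |
| $C_3$ | $s<d-2-2\rho$ | $\rho$ | $0$ |

With $\sigma=s-d/p$ and $\kappa=2\sigma+2m+d+\gamma$, define
$$A_l=2^{l\gamma}l^\nu,\qquad R_n^\circ=\Big(\frac{(\log n)^\nu}{n}\Big)^{\sigma/\kappa},\qquad R_n=\Big(\frac{(\log n)^{1+\nu}}{n}\Big)^{\sigma/\kappa}. \tag{2.1}$$
Most of the work is to show that $A_l$ is the order of the largest average of a member of $\mathcal F$ over a cube of side $2^{-l}$.

## 3. Preliminaries

Positive constants $c,C$ may depend on the fixed parameters, but not on $f$, $l$ or $n$. Fix an integer $r>\max(s,m)$. Let $\eta:R\to[0,1]$ be smooth, with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$.

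We take $\|g\|_{spq}$ to be the $\ell^q$ norm of the sequence
$$2^{ts}\inf\{\|g'\|_p+2^{-tr}\|g''\|_{W_p^r}:\ g=g'+g''\},\qquad t=0,1,\dots \tag{3.1}$$
This is equivalent to the usual Besov norms (Bennett and Sharpley, 1988, Chapter 5). Splitting a finite sum $\sum_{j\ge0}g_j$ at $j=t$ and using Young's inequality gives
$$\|D^\alpha g_j\|_p\le\epsilon_j2^{j(|\alpha|-s)}\ \text{ for } |\alpha|\le r\quad\Longrightarrow\quad\Big\|\sum_jg_j\Big\|_{spq}\le C\|\epsilon\|_{\ell^q}. \tag{3.2}$$

Let $\varphi$ be a compactly supported scaling function of an $r$-regular multiresolution analysis of $L^2(R^d)$. Write $\varphi_{l,k}(x)=2^{ld/2}\varphi(2^lx-k)$ and $P_{V_l}g=\sum_k\langle g,\varphi_{l,k}\rangle\varphi_{l,k}$. We use two standard facts (Meyer, 1992). First,
$$\|g\|_\infty\le C\|g\|_{spq},\qquad \|g-P_{V_l}g\|_\infty\le C2^{-l\sigma}\|g\|_{spq}. \tag{3.3}$$
Second, if $j\ge1$ and $U$ is a Schwartz function whose Fourier transform is supported in $2^{j-1}\le|\xi|\le2^{j+1}$, then
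$$\Big|\int gU\Big|\le C2^{-js}\|g\|_{s\infty\infty}\|U\|_1. \tag{3.4}$$

The estimator of $\mathcal Lf$ is
$$\hat g_l=\sum_{k\in Z^d}\hat a_{lk}\varphi_{l,k},\qquad \hat a_{lk}=\frac{(-1)^m}{n}\sum_{i=1}^n(\mathcal L\varphi_{l,k})(X_i). \tag{3.5}$$
Its mean is $P_{V_l}\mathcal Lf$, so its bias is at most $C2^{-l\sigma}$ on $\mathcal F$. Let $P_n$ denote the empirical measure and $P_f$ the law with density $f$.

**Lemma 3.1.** (Samson (2000), Theorem 2, for one function) *Under $C_1$ there is $c=c(\Phi)>0$ such that, for measurable $0\le G\le1$ and $t>0$,*
$$P(|P_nG-P_fG|\ge t)\le2\exp\{-cnt^2/(P_fG+t)\}.$$

**Lemma 3.2.** *Assume $C_1$ and $n\ge2$. Suppose that every cube of side $2^{-l}$ has probability at most $\pi_l$, where $\pi_l\ge(\log n)/n$. Then*
$$\sup_x\mathrm{Var}\,\hat g_l(x)\le C4^{l(d+m)}\pi_l/n,$$
*and for all $u\ge1$,*
$$P\Big(\|\hat g_l-E\hat g_l\|_\infty>Cu\,2^{l(d+m)}(\pi_l\log n/n)^{1/2}\Big)\le Cn^{-2u}.$$

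*Proof.* With $G_k(x)=(\mathcal L\varphi)(2^lx-k)$,
$$\hat g_l(x)-E\hat g_l(x)=(-1)^m2^{l(d+m)}\sum_k\varphi(2^lx-k)(P_n-P_f)G_k.$$
At each $x$ the sum has boundedly many terms. Each $G_k$ is bounded and is supported in boundedly many dyadic cubes of side $2^{-l}$. The variance bound therefore follows from the covariance inequality $|\mathrm{cov}(G(X_i),G(X_{i+t}))|\le2\phi^{1/2}(t)P_fG^2$ (Doukhan, 1994).

At most $n$ dyadic cubes have probability at least $1/n$, and at most $Cn$ of the $G_k$ have supports meeting these cubes. List the other cubes and collect them into groups, closing a group once its probability reaches $1/n$. This gives at most $n+1$ sets $S$ with $P_f(S)\le2/n$. Every remaining $G_k$ satisfies $|(P_n-P_f)G_k|\le C(\max_SP_n(S)+1/n)$.

Apply Lemma 3.1 with $t=Cu(\pi_l\log n/n)^{1/2}$ to the indicators of the sets $S$ and to the normalized positive and negative parts of the first $Cn$ functions. For large $C$, each probability is at most $2n^{-3u}$. A union bound completes the proof. ∎

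The next two lemmas bound the probabilities of small cubes.

**Lemma 3.3.** *Under $C_2$, for every $f\in\mathcal F$, $l\ge1$ and cube $I$ of side $2^{-l}$,*
$$2^{ld}P_f(I)\le CA_l. \tag{3.6}$$

*Proof.* The class $\mathcal F$ is preserved by translation and by convolution with a probability density. We may therefore assume that $f$ is smooth and that $I=(2^{-l},2^{1-l})^d$.

Let $\omega_l=2^l1_{(2^{-l},2^{1-l})}$. For each integer $t<l$, let $\omega_t$ be the function which vanishes outside $(2^{-t},2^{1-t})$, is a polynomial of degree less than $m+r$ on that interval, and has the same moments of order less than $m+r$ as $\omega_l$. After rescaling the interval to $(1,2)$ these moments are bounded, so $|\omega_t|\le C2^t$.

The difference $\omega_t-\omega_{t-1}$ has $m+r$ vanishing moments. Hence, for $0\le a\le m+r$, its $a$-th primitive is supported in $[2^{-t},2^{2-t}]$ and bounded by $C2^{t(1-a)}$.

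For $j\in Z^d$ with $\max_ij_i\le l$, put
$$\Psi_j(x)=\prod_i(\omega_{j_i}-\omega_{j_i-1})(x_i),\qquad I_j=\prod_i(2^{-j_i},2^{2-j_i}),\qquad v(j)=\sum_ij_i.$$
Each point lies in at most $2^d$ of the boxes $I_j$. By telescoping,
$$2^{ld}P_f(I)=\sum_jc_j,\qquad c_j=\int f\Psi_j.$$
Put $V=\log_2A_l\ge0$. Since $|c_j|\le C2^{v(j)}P_f(I_j)$, the terms with $v(j)\le V$ contribute at most $CA_l$.

Now let $v(j)>V$, and let $t=\max_ij_i\ge1$ be attained at the coordinate $i$. Taking primitives gives $\Psi_j=D^\beta U_j$ and $U_j=\partial_i^r\tilde U_j$, with both functions supported in the closure of $I_j$ and
$$|U_j|+2^{tr}|\tilde U_j|\le C2^{v(j)-\beta\cdot j}.$$
By (3.1) we can write $D^\beta f=g_t'+g_t''$, where $\|g_t'\|_p+2^{-tr}\|g_t''\|_{W_p^r}\le\epsilon_t2^{-ts}$ and $\|\epsilon\|_{\ell^q}\le C$. The box $I_j$ has volume $3^d2^{-v(j)}$, so integration by parts and Hölder's inequality give
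$$|c_j|\le C2^{v(j)/p-\beta\cdot j}\big(\|g_t'\|_{L^p(I_j)}+2^{-tr}\|\partial_i^rg_t''\|_{L^p(I_j)}\big).$$

Write $j=(t,\dots,t)-k$. Then $k$ is a multi-index with $|k|<dt-V$. By Hölder's inequality in $j$ and the bounded overlap of the boxes, the terms with a given $t$ contribute at most
$$C\epsilon_t2^{-t(\sigma+m)}\Big\|\big(2^{\mu|k|-\sum_i(b-\beta_i)k_i}\big)_{|k|<dt-V}\Big\|_{\ell^{p'}}.$$
On the set $|k|=N$, the last norm is at most $C2^{\mu N}(1+N)^{e/p'}$, because exactly $e+1$ of the numbers $b-\beta_i$ vanish. The whole norm is thus at most $C2^{\mu(dt-V)}t^{e/p'}$. This remains true when $\mu=0$, since then $p'=\infty$.

As $\mu d-\sigma-m=s_*-s$, the terms with $v(j)>V$ contribute at most
$$CA_l^{-\mu}\sum_{t=1}^l\epsilon_t2^{t(s_*-s)}t^{e/p'}.$$
The sum is $O(1)$ for $s>s_*$, is $O(l^{e/p'+1/q'})$ for $s=s_*$, and is $O(2^{l(s_*-s)}l^{e/p'})$ for $s<s_*$. In each case it is $O(A_l^{1+\mu})$. ∎

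Under $C_3$ we write
$$Q(x)=|y|^2-|z|^2,\qquad \gamma_0=(d-2-s)/2.$$

**Lemma 3.4.** *The bound (3.6) also holds under $C_3$.*

*Proof.* We may take $I$ centred at $0$. Let $\Gamma_{t,t'}$ be the Gaussian density with Fourier transform $\exp(-t|\xi_y|^2-t'|\xi_z|^2)$, and put $a_j=\int f\,\Gamma_{4^{-j},4^{-j}}$. Since $2^{ld}P_f(I)\le Ca_l$, it suffices to bound $a_l$.

*Step 1: an approximate inverse of $\Box$.* Let $\psi$ range over a family of functions whose Fourier transforms are supported in $1/2\le|\xi|\le2$ and have uniformly bounded derivatives of each order. Define $K_t$ by $\hat K_t=\exp(\mathrm itQ)\hat\psi$, so that $\mathrm i\Box K_t=-\partial_tK_t$. For $T=1,2,4,\dots$ put
$$U_T=\mathrm i\int_0^\infty\eta(t/T)K_t\,dt,\qquad V_T=-\frac1T\int_T^{2T}\eta'(t/T)K_t\,dt.$$
Integration by parts in $t$ gives $\psi=\Box U_T+V_T$. We claim that
$$|V_T(x)|\le CT^{-d/2}\big(1_{\{T/2\le|x|\le16T\}}+T^{-1}\big),\qquad \|U_T\|_1\le CT^{d/2}. \tag{3.7}$$

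The function $K_t$ is the convolution of $\psi$ with a function of constant modulus $Ct^{-d/2}$, so $|K_t|\le Ct^{-d/2}$. If $|x|\notin[t/2,8t]$, the gradient of $x\cdot\xi+tQ(\xi)$ has length at least $c(t+|x|)$ on the annulus. Integration by parts then gives $K_t(x)=O(t^{-N})$ for every $N$. This proves the first claim.

For the second, $\|U_1\|_1\le C$. For $T\ge2$, the function $W=U_T-U_{T/2}$ has Fourier transform $T\vartheta(TQ)\hat\psi$, with a fixed Schwartz function $\vartheta$. Since $\nabla Q\neq0$ on the annulus, any Schwartz function of $TQ$ has $L^2$ norm $O(T^{-1/2})$ there. Each derivative in $\xi$ costs at most a factor $T$. The operator $\Box_\xi$ also costs only one such factor, because
$$\Box_\xi[\vartheta(TQ)]=T\{4TQ\,\vartheta''(TQ)+2d\,\vartheta'(TQ)\}.$$
Plancherel's theorem therefore gives $\|\Omega W\|_2\le CT^{1/2}$ for the weight $\Omega(x)=(1+|Q(x)|/T)(1+|x|/T)^d$.

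Since $d-\rho\ge2$, polar coordinates in $y$ show that $\{|x|\le R,\ |Q|\le u\}$ has volume at most $CuR^{d-2}$. Hence $\int\Omega^{-2}\le CT^{d-1}$, and $\|W\|_1\le CT^{d/2}$ by the Cauchy–Schwarz inequality. Summing over dyadic values proves (3.7).

*Step 2: bounds at each frequency.* For $j\ge1$ put
$$b_j=2^{-j\gamma_0}\sup_\psi\Big|\int f(x)2^{jd}\psi(2^jx)\,dx\Big|.$$
By (3.4) and (3.7),
$$2^{j\gamma_0}b_j\le C2^{jd}T^{-d/2}\big\{P_f(T/2\le2^j|x|\le16T)+T^{-1}\big\}+C2^{-j(s+2)}T^{d/2}.$$
Choose $T=T_j\ge1$ with $T_j^{d/2}\asymp\tau2^{j(d+s+2)/2}$, and let $p_j$ be the probability in braces. Then
$$b_j\le C\{(p_j+T_j^{-1})/\tau+\tau\}.$$
The choice $\tau=1$ gives $b_j\le C$. For $l^{1/2}\le j\le l$ we may instead choose $\tau=l^{-1/2}$. The radii $2^{-j}T_j\asymp\tau^{2/d}2^{j(s+2)/d}$ grow geometrically, so the annuli have bounded overlap and $\sum_j(p_j+T_j^{-1})\le C$. Thus
$$\sup_jb_j\le C,\qquad \sum_{j\le l}b_j\le Cl^{1/2}. \tag{3.8}$$

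Take for $\hat\psi$ the functions
$$\max(1,2^{dk})\exp(-4^k|\xi|^2)\{\eta(|\xi|)-\eta(2|\xi|)\},\qquad k\in Z,$$
which form a family as in Step 1. A dyadic partition of unity in $\xi$ gives
$$a_j\le C+\sum_{i\ge1}2^{i\gamma_0}b_i\min(1,2^{d(j-i)}).$$
By (3.8), $a_l\le C$ if $\gamma_0<0$, and $a_l\le Cl^{1/2}$ if $\gamma_0=0$. If $\gamma_0>0$, then $2^{-j\gamma_0}a_j\le C2^{-j\gamma_0}+\sum_ib_i2^{-\gamma_0|i-j|}$, and so
$$a_l\le C2^{l\gamma_0},\qquad \sum_{j=1}^l2^{-j\gamma_0}a_j\le Cl^{1/2}. \tag{3.9}$$
This proves the lemma when $\gamma_0<\rho$.

*Step 3: the effect of positivity.* Let $0\le j\le l$, $t_0=4^{-l}$ and $t_1=4^{-j}$. Pointwise,
$$\Gamma_{t_0,t_0}\le(2t_1/t_0)^{\rho/2}\,\Gamma_{t_0,2t_1-t_0},\qquad \frac{d}{dt}\Gamma_{t,2t_1-t}=\Box\Gamma_{t,2t_1-t}.$$
The identity, integrated over $t_0\le t\le t_1$, gives $|\int f\,\Gamma_{t_0,2t_1-t_0}-a_j|\le t_1\|\Box f\|_\infty\le C$. Since $f\ge0$, the inequality then gives
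$$2^{-l\rho}a_l\le C2^{-j\rho}(a_j+1). \tag{3.10}$$
Taking $j=0$ yields $a_l\le C2^{l\rho}$, which is the claim for $\gamma_0>\rho$. If $\gamma_0=\rho$, average (3.10) over $1\le j\le l$ and use (3.9) to obtain $a_l\le C2^{l\rho}l^{-1/2}$. ∎

We now construct examples that attain (3.6).

**Lemma 3.5.** *Under $C_2$, for all large $l$ there is a nonnegative $F\in C_c^\infty(R^d)$ such that*
$$\|F\|_1+\|D^\beta F\|_{spq}+\|D^\beta F\|_2\le C$$
*and $F\ge cA_l$ on the box $\{|x_1|\le2^{-(1-c_0)l},\ |x_i|\le2^{-l}\text{ for }i>1\}$. Here $c_0\in(0,1)$ is fixed, and the coordinates are ordered so that $\beta_1=\dots=\beta_{e+1}=b$.*

*Proof.* For $s>s_*$ a fixed bump suffices. Let $J=\{l\}$ if $s<s_*$, and $J=Z\cap[l/4,l/2]$ if $s=s_*$. Put $V=\lfloor\log_2A_l\rfloor$ and $N_t=dt-V$. Then $N_t\asymp l$ for $t\in J$, because $\gamma=(\mu d-\sigma-m)/(1+\mu)<d$ in the first case and $V=O(\log l)$ in the second.

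Let $E_t$ consist of the multi-indices $k$ with $|k|=N_t$, $k_i\ge N_t/(2d)$ for $i\le e+1$, and $k_i=0$ for $i>e+1$. Then $\#E_t\asymp l^e$. Define
$$F=\sum_{t\in J}F_t,\qquad F_t(x)=a\sum_{k\in E_t}\prod_{i=1}^d\eta(2^{t-k_i}|x_i|),\qquad a=\frac{A_l}{l^e\,\#J}.$$
Each product is supported on a set of volume $O(2^{-V})$, so $\|F\|_1\le C$. For small $c_0$, all the products equal $1$ on the stated box, so $F\ge cA_l$ there.

The derivative $D^\beta$ of a product vanishes unless $1\le2^{t-k_i}|x_i|\le2$ for every $i\le e+1$. For fixed $t$, these sets are disjoint up to null sets. Therefore, for $|\alpha|\le r$,
$$\|D^\alpha D^\beta F_t\|_p\le Ca2^{t(m+|\alpha|)-bN_t}(l^e2^{-V})^{1/p}=C\epsilon_t2^{t(|\alpha|-s)},$$
where $\epsilon_t=a2^{\mu V}2^{-t(s_*-s)}l^{e/p}$. By the definition of $A_l$,
$$\|\epsilon\|_{\ell^q(J)}\le CA_l^{1+\mu}2^{-l(s_*-s)}l^{-e/p'}(\#J)^{-1/q'}\le C.$$
Now (3.2) bounds the Besov norm. Finally, $\|D^\beta F_t\|_\infty\le C\epsilon_t2^{V/p-ts}\le C2^{-t\sigma}$, and $F_t$ has support of volume $O(l^e)$. This bounds the $L^2$ norm. ∎

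**Lemma 3.6.** *Under $C_3$, for all large $l$ there is a nonnegative $F\in C_c^\infty(R^d)$ such that $\|F\|_1+\|\Box F\|_{s\infty\infty}\le C$ and $F\ge cA_l$ on $[-2^{-l},2^{-l}]^d$.*

*Proof.* For $s>d-2$ a fixed bump suffices, so let $s\le d-2$. It is enough to obtain the lower bound on a ball $|x|\le c2^{-l}$, since shifting $l$ by a constant changes $A_l$ by a bounded factor. Put
$$h=2^{-l},\qquad u=|y|,\qquad v=|y|-|z|,\qquad a=\frac{d-2}{2}-\rho,\qquad \delta=a-\frac s2=\gamma_0-\rho.$$

*Step 1: a nonnegative focusing wave.* Let $\chi$ be a smooth radial probability density supported in the unit ball of $R^\rho$, with $\chi(0)>0$. Let $O$ consist of the first $\rho$ rows of a uniformly distributed orthogonal matrix of order $d-\rho$. Define
$$H(y,z)=h^{-\rho}\,E\chi\big((z-Oy)/h\big).$$
Since $OO^{T}$ is the identity, $\Box H=0$. The function $H$ is smooth, nonnegative and depends only on $(u,v)$. It vanishes for $v<-h$, satisfies $\int H(y,z)\,dz=1$, and is at least $ch^{-\rho}$ for $|x|\le ch$.

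The vector $Oy$ is a projection of a uniform point on the sphere of radius $u$. Its density at $z$ is
$$c\,u^{-\rho}(1-|z|^2/u^2)_+^a=c\,u^{-(d-2)/2}(2-v/u)^a\,v_+^a.$$
When $\rho=d/2$ we have $a=-1$, and $v_+^a$ is to be read as the unit mass at $v=0$. In all other cases $a\ge-1/2$.

Thus $H$ is the average of this density at $z-hz'$ against $\chi(z')\,dz'$. For $u\ge4$ and $|v|\le u/2$, put $\theta=(|z|-|z-hz'|)/h$. With the direction of $z$ fixed, $\theta$ is a smooth function of $z'$ and $h/|z|$. At $h/|z|=0$ it equals the component of $z'$ along $z$. For small $h$ we may use $\theta$ as a variable in place of that component, and obtain
$$H=u^{-(d-2)/2}h^a\int(v/h+\theta)_+^a\,G(\theta,v/u,h/u)\,d\theta.$$
Here $G$ is smooth, has bounded derivatives, and vanishes for $|\theta|>1$. Differentiate the power when $v>2h$, and move the derivatives onto $G$ when $|v|\le2h$. This gives
$$|\partial_u^i\partial_v^jH|\le C_{ij}\,u^{-(d-2)/2-i}(h+|v|)^{a-j}\qquad(u\ge4,\ |v|\le u/2). \tag{3.11}$$

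*Step 2: a cut-off that narrows along the cone.* Put $w=u^{-d/(s+2)}$ and
$$F_l=H\,\eta\Big(\frac{Q}{uw}\Big)\,\eta\Big(\frac hw\Big).$$
Both cut-offs equal $1$ for $u<1$, so $F_l$ is smooth and equals $H$ there. Since $Q=v(2u-v)$, the support of $F_l$ is compact, and on it $h\le2w$ and $|v|\le2w$. On the support of $\Box F_l$ we also have $Q\ge uw$ or $h\ge w$. Hence $u\ge1$ and $h+|v|\asymp w$ on that support.

For functions of $(u,v)$,
$$\Box=\partial_u^2+2\partial_u\partial_v+\frac{d-\rho-1}{u}(\partial_u+\partial_v)+\frac{\rho-1}{u-v}\partial_v.$$
There is no term in $\partial_v^2$. The derivatives $\partial_u^i\partial_v^j$ of the cut-offs are $O(u^{-i}w^{-j})$. By (3.11), for $u\ge4$ and $|\alpha|\le r$,
$$|D^\alpha\Box F_l|\le Cu^{-(d-2)/2}w^a(uw)^{-1}w^{-|\alpha|}=Cw^{s+\delta-|\alpha|}.$$
The same bound holds for $1\le u\le4$. Indeed, $v\ge c$ on that part of the support of $\Box F_l$, so the derivatives of $H$ are uniformly bounded there. A smooth partition of unity into the regions $w\asymp2^{-j}$ now gives
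$$\Box F_l=\sum_{j=0}^lg_j,\qquad \|D^\alpha g_j\|_\infty\le C2^{-j\delta}2^{j(|\alpha|-s)}. \tag{3.12}$$

The integral of $F_l$ over $u\le4$ is bounded. For $u\ge4$ the volume element is comparable to $u^{d-2}\,du\,dv$, and
$$\int_{-h}^{2w}H\,dv\le Cu^{-(d-2)/2}w^{a+1}.$$
For $a=-1$ this uses the fact that $H$ vanishes when $|v|>h$. The region $w\asymp2^{-j}$ therefore carries mass at most $Cu^{d/2}w^{a+1}\asymp2^{-j\delta}$. Thus
$$\|F_l\|_1\le C\sum_{j=0}^l2^{-j\delta},\qquad F_l\ge c2^{l\rho}\ \text{ on }|x|\le c2^{-l}. \tag{3.13}$$

*Step 3: the four ranges.* We use (3.2), (3.12) and (3.13). If $\delta>0$, take $F=F_l$. If $-\rho<\delta<0$, take $F=2^{l\delta}F_l$.

In the two boundary cases, put
$$\tilde F_l=F_l\quad(\delta=0),\qquad \tilde F_l=\sum_{l/2\le t\le l}2^{-t\rho}F_t\quad(\delta=-\rho).$$
In both cases $\|\tilde F_l\|_1\le Cl$, and $\Box\tilde F_l$ has a decomposition as in (3.2) with bounded $\epsilon_j$. On $|x|\le c2^{-l}$, the function $\tilde F_l$ is at least $c2^{l\rho}$ in the first case and at least $cl$ in the second.

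Choose $\lambda=2^{-k}\le1$ with $\lambda^{d+s+2}\asymp1/l$, and take $F(x)=\lambda^{s+2}\tilde F_{l-k}(x/\lambda)$. This makes the integral bounded and only shifts the indices in (3.2). On $|x|\le c2^{-l}$ we obtain $F\ge c\lambda^{s+2+\rho}2^{l\rho}\asymp l^{-1/2}2^{l\rho}$ when $\delta=0$, and $F\ge c\lambda^dl\asymp l^{1/2}$ when $\delta=-\rho$. ∎

It remains to convert these lemmas into bounds on the risk.

*Upper bounds.* Apply Lemma 3.2 with $\pi_l=CA_l2^{-ld}$ and add the bias (3.3). The condition on $\pi_l$ holds for large $n$ at both levels below, since $\kappa>d$. We obtain
$$\sup_xE|\hat g_l(x)-\mathcal Lf(x)|\le CR_n^\circ\qquad\text{if }2^{l\kappa}\asymp n/(\log n)^\nu, \tag{3.14}$$
$$E\|\hat g_l-\mathcal Lf\|_\infty\le CR_n\qquad\text{if }2^{l\kappa}\asymp n/(\log n)^{1+\nu}. \tag{3.15}$$
At the second level, the Borel–Cantelli lemma also gives $\|\hat g_l-\mathcal Lf\|_\infty=O(R_n)$ almost surely.

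*Minimax lower bounds.* Let the observations be independent. By dilating a bump, fix a density $f_*\in C_c^\infty$ with $\|\mathcal Lf_*\|_{spq}\le L/4$. Take $F$ from Lemma 3.5 or 3.6. For a small constant $c_1>0$,
$$f_l=c_1F+(1-c_1\|F\|_1)f_*$$
is a density with $\|\mathcal Lf_l\|_{spq}\le L/2$, and $f_l\ge cA_l$ on the box in the lemma.

Fix $\zeta\in C_c^\infty((-1,1)^d)$ with $\int\zeta=0$ and $\mathcal L\zeta(0)=1$, and let $h=2^{-l}$. Whenever $x+[-h,h]^d$ lies in the box, put
$$f_{l,x}=f_l+\varepsilon h^{\sigma+m}\zeta((\cdot-x)/h).$$
By (3.2), $f_{l,x}\in\mathcal F$ for small $\varepsilon$ and large $l$. Also $\mathcal Lf_{l,x}(x)-\mathcal Lf_l(x)=\varepsilon h^\sigma$. The Kullback–Leibler divergence of the sample laws satisfies
$$KL(P_{f_{l,x}}^n,P_{f_l}^n)\le n\int\frac{(f_{l,x}-f_l)^2}{f_l}\le C\varepsilon^2n2^{-l\kappa}l^{-\nu}. \tag{3.16}$$

At the level in (3.14), this is at most $C\varepsilon^2$. Take $x=0$ and $\varepsilon$ small. By Pinsker's inequality the two sample laws are within $1/2$ in total variation. Hence every estimator $T_n$ satisfies
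$$\sup_{f\in\mathcal F}E|T_n(0)-\mathcal Lf(0)|\ge cR_n^\circ. \tag{3.17}$$

Under $C_2$, use instead the level in (3.15). The box in Lemma 3.5 contains $M$ disjoint cubes $x+(-h,h)^d$, with $\log M\ge c\log n$. The corresponding functions $D^\beta f_{l,x}$ are at least $\varepsilon h^\sigma$ apart in the supremum norm on the box.

We use Fano's inequality (Tsybakov, 2009, Chapter 2) in the following form. If $M$ laws all have divergence at most $K$ from one law, then a uniformly chosen one is identified with probability at most $(K+\log2)/\log M$. Here $K\le C\varepsilon^2\log n$ by (3.16). The box shrinks to a point and can be translated into any compact set $D$ with nonempty interior. Taking $\varepsilon$ small gives
$$\sup_{f\in\mathcal F}E\sup_{x\in D}|T_n(x)-D^\beta f(x)|\ge cR_n. \tag{3.18}$$

*A single density.* We combine the last construction over many sample sizes, a device used for individual lower bounds by Birgé (1986). Assume $C_2$, and fix estimators $T_n$ and positive numbers $\tau_n\to0$. Choose large increasing $n_i$ with $\log n_i\ge2^i$ and $\tau_{n_i}\le4^{-i}$. Let $l_i$ be the corresponding levels in (3.15). Let the $\xi_i$ be independent and uniform on the corresponding sets of centres. Put
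$$f_\xi=\sum_{i\ge1}2^{-i}f_{l_i,\xi_i}(\cdot-z_i),$$
where the fixed translations $z_i$ keep the supports at mutual distance at least $1$. Then $f_\xi\in\mathcal F\cap C^\infty$, and $D^\beta f_\xi\in L^2$ by Lemma 3.5.

Condition on all coordinates of $\xi$ except $\xi_i$. The divergences and separations are those used above, multiplied by $2^{-i}$. Under the joint law of $\xi$ and the observations, Fano's inequality gives
$$P\big(\|T_{n_i}-D^\beta f_\xi\|_\infty<c2^{-i}R_{n_i}\big)\le C2^{-i}.$$
By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed $\xi$ for which
$$\frac{\|T_{n_i}-D^\beta f_\xi\|_\infty}{\tau_{n_i}R_{n_i}}\to\infty\qquad\text{a.s.} \tag{3.19}$$

## 4. Main Results

Let $A_l$, $R_n^\circ$ and $R_n$ be given by (2.1). Let $\mathcal P$ be the set of laws of sequences that satisfy $C_1$ with some $f\in\mathcal F$. The first theorem collects Lemmas 3.3–3.6 and the bounds (3.14)–(3.18).

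**Theorem 4.1.** *Assume $C_2$ or $C_3$. With $I$ ranging over cubes of side $2^{-l}$,*
$$\sup_{f\in\mathcal F}\sup_I2^{ld}P_f(I)\asymp A_l.$$
*For every $x_0\in R^d$,*
$$\inf_{T_n}\sup_{\mathcal P}E|T_n(x_0)-\mathcal Lf(x_0)|\asymp R_n^\circ.$$
*Let $D$ be $R^d$ or a compact set with nonempty interior. Under $C_2$,*
$$\inf_{T_n}\sup_{\mathcal P}E\sup_{x\in D}|T_n(x)-\mathcal Lf(x)|\asymp R_n.$$
*Under $C_3$, this uniform risk lies between $cR_n^\circ$ and $CR_n$.*

*The upper bounds are attained by the linear wavelet estimator (3.5) at the levels in (3.14) and (3.15). At the latter level, its uniform error on $R^d$ is also $O(R_n)$ almost surely. The lower bounds hold for independent observations.*

Under $C_3$ the two uniform bounds differ by the factor $(\log n)^{\sigma/\kappa}$, and we do not determine the uniform rate within this gap.

The second theorem concerns almost sure rates for a fixed density. It follows from (3.19) and Theorem 4.1.

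**Theorem 4.2.** *Assume $C_2$. For any estimators $T_n$ and any positive $\tau_n\to0$, there is an infinitely differentiable $f\in\mathcal F$ with $D^\beta f\in L^2(R^d)$ such that, for independent observations from $f$,*
$$\limsup_{n\to\infty}\frac{\sup_{x\in R^d}|T_n(x)-D^\beta f(x)|}{\tau_nR_n}=\infty\qquad\text{a.s.}$$
*Consequently, some estimator has the almost sure uniform rate (1.1) on $R^d$ for every law in $\mathcal P$ if and only if $\gamma=\nu=0$. This happens exactly in the following cases:*

*(i) $s>d\max_i\beta_i-|\beta|$;*

*(ii) $s=d\max_i\beta_i-|\beta|$, $q=1$, and either $p=1$ or the largest $\beta_i$ occurs only once.*

In cases (i) and (ii), (3.6) and Lebesgue's differentiation theorem show that boundedness of $f$ follows from the Besov condition. In every other case it cannot be omitted from the uniform bound on $R^d$ of Hosseinioun, Doosti and Niroumand (2011), whatever estimator or mixing rate is used. For example, for $\partial_1^2f\in B_{s\infty\infty}$, boundedness can be omitted exactly when $s>2(d-1)$.
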